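\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\SW}{P_{\rm SW}}
\newcommand{\SB}{P_{\rm SB}}
\newcommand{\HB}{P_{\rm HB}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Swendsen-Wang can be slower than single-bond dynamics:
mixing times for Potts models with three pinned spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ullrich proved that, on a graph with $m$ edges, the spectral gap of the
Swendsen-Wang dynamics lies between the gap of the single-bond dynamics and
$O(m\log m)$ times that gap. Passing to total variation mixing times costs a
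further factor $m$ in each direction. We show that both losses are real, up to
logarithms, once a boundary condition is allowed. For every fixed $q\ge3$ and
$p\in(0,1)$ we construct simple graphs, with three vertices pinned to three
different colors, on which the single-bond dynamics needs $\Omega(m^2/\log^3m)$
times as many steps as Swendsen-Wang. On other such graphs Swendsen-Wang needs
$\Omega(m/\log^5m)$ times as many steps as the single-bond dynamics.
The comparison of the gaps holds under this boundary condition, so the exponents
$2$ and $1$ are optimal. The Ising model and the model without pinned spins are
not covered.
\end{abstract}

\section{Introduction}

The Swendsen-Wang dynamics \cite{SW,ES} updates all edges of a random-cluster
configuration at once, while the single-bond dynamics updates one of them.
Ullrich showed that the spectral gaps behave as this description suggests. On a
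graph with $m$ edges, a Swendsen-Wang step is worth at least one single-bond step
\cite{U1} and at most $O(m\log m)$ of them \cite{U2}. These inequalities have become
the usual way to move results between the two chains, see e.g.\ \cite{BS,GJ}.

As noted in \cite[Section~2]{U2}, their translation to mixing times loses a factor
of order $m$. In particular models such losses have been avoided by entropy
methods \cite{BCPSV}. The related comparison with single-spin dynamics was recently
sharpened in \cite{BGPZ}, again for spectral gaps. This leaves the question of
whether the two mixing times obey the same inequalities as the inverse gaps.
In this article we answer it for Potts models with a boundary condition, a setting
in which Swendsen-Wang is regularly studied \cite{GL,BCPSV} and in which Ullrich's
argument applies unchanged. The answer is negative in both directions, by
essentially the largest possible factor.

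We begin with the model. Fix $p\in(0,1)$ and an integer $q\ge3$, and put
$w=p/(1-p)$ and $[q]=\{0,\dots,q-1\}$. Let $G=(V,E)$ be a graph with $m$ edges and
three distinguished vertices $o_0,o_1,o_2$, the \emph{terminals}. We consider
colorings $\sigma\in[q]^V$ with $\sigma(o_i)=i$, and write $E(\sigma)$ for the set of
monochromatic edges. The Edwards-Sokal measure is
\[
\nu(\sigma,A)\;\propto\; w^{|A|}\,\ind\bigl(A\subseteq E(\sigma)\bigr).
\]
Its first marginal is the ferromagnetic Potts model with three pinned spins.
Its second marginal is the random-cluster measure
$\mu(A)\propto w^{|A|}q^{c(A)}$ on the set of those $A\subseteq E$ that connect no
two terminals. Here $c(A)$ is the number of components of $(V,A)$. The edges in
$A$ are called \emph{open}.

A step of the \emph{Swendsen-Wang dynamics} $\SW$ gives the component of $o_i$ the
color $i$ and gives all other components independent uniform colors. Then each
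monochromatic edge is declared open with probability $p$, independently, and all
remaining edges are closed. The \emph{single-bond dynamics} $\SB$ colors in the same
way, but resamples only one uniformly chosen edge. The \emph{heat-bath dynamics}
$\HB$ stays put with probability $\frac12$, and otherwise resamples a uniformly
chosen edge from $\mu$, given all other edges. We call $\SB$ and $\HB$ the
\emph{local chains}. All three chains are reversible with respect to $\mu$. We write
$\lambda(P)$ for the spectral gap and
\[
\tau(P)\;=\;\min\Bigl\{t\ge1:\ \max_A\norm{P^t(A,\cdot)-\mu}\le 1/e\Bigr\}
\]
for the mixing time, where $\norm{\cdot}$ is the $\ell^1$-norm. The comparison of
\cite{U1,U2} gives the following bounds.

\begin{proposition}\label{prop:general}
There is $C=C(p,q)$ such that, on every graph with three terminals and for both
local chains $P$,
\[
\tau(P)\le Cm^2\,\tau(\SW)\qquad\text{and}\qquad \tau(\SW)\le Cm\,\tau(P).
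\]
\end{proposition}

Our results say that neither exponent can be lowered.

\begin{theorem}\label{th:fast}
For every $q\ge3$ and $p\in(0,1)$ there are $c>0$ and simple graphs with three
terminals and arbitrarily large $m$ such that, for both local chains $P$,
\[
\tau(P)\;\ge\; c\,\frac{m^2}{\log^3m}\;\tau(\SW).
\]
On these graphs all three mixing times are polynomial in $m$, and all vertices
except the terminals have degree $O(\log m)$.
\end{theorem}

\begin{theorem}\label{th:slow}
For every $q\ge3$ and $p\in(0,1)$ there are $c>0$ and simple graphs with three
terminals and arbitrarily large $m$ such that, for both local chains $P$,
\[
\tau(\SW)\;\ge\; c\,\frac{m}{\log^5m}\;\tau(P).
\]
\end{theorem}

Thus a Swendsen-Wang step can be worth almost $m$ full sweeps of single-bond
updates, and it can also be worth little more than a fraction $1/m$ of one update.
We know of no earlier example in which the ratio of the mixing times leaves the
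range allowed for the gaps by a power of $m$. On the graphs of
Theorem~\ref{th:slow} the chains mix slowly; the statement concerns their ratio.
The examples also show that the conversion from gap to mixing time is sharp, up to
logarithms, for each chain separately.

\begin{corollary}\label{coro}
On the graphs of Theorem~\ref{th:fast}, both local chains satisfy
$\tau(P)\lambda(P)\ge cm/\log^3m$. On the graphs of Theorem~\ref{th:slow},
$\tau(\SW)\lambda(\SW)\ge cm/\log^5m$.
\end{corollary}

Both examples simulate a race between two counters. The leading counter is
delayed whenever the other one catches up with it, so a constant change in their
relative speed changes the duration of the race by a large factor. The bits of the
counters are vertices that are tied to the terminals by bundles of paths.
Up to constants, the rate at which Swendsen-Wang flips such a bit depends on a
bundle only through its total coupling strength. For a local chain the rate is also
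proportional to the length of the paths. We can therefore arrange that the chains
disagree about the outcome of the race.

That bounded changes of conductances can change a mixing time by an unbounded
factor, by steering the chain through a slow region, was discovered by Ding and
Peres \cite{DP}; see also \cite{HP}. Holroyd \cite{H} gave non-monotone spin systems
in which extra updates delay mixing. The encoding of circuits in
Section~\ref{sec:blocks} is in the spirit of the hardness proof for three-terminal
cuts \cite{DJPSY}, and uses the quadratic penalty of Rosenberg \cite{R}.
The main new tool is Theorem~\ref{th:sim}, by which the three chains, at any fixed
temperature, simulate a prescribed reversible chain with controlled speeds.

Section~\ref{sec:gap} collects the general facts about gaps and mixing times.
The graphs are built in Section~\ref{sec:blocks} and their dynamics is analyzed in
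Section~\ref{sec:sim}. In Section~\ref{sec:proof} we describe the race and prove
Theorems~\ref{th:fast} and~\ref{th:slow}.

\section{Spectral gap and mixing time}\label{sec:gap}

Adding an edge changes the weight of a configuration by a bounded factor, so
$\log(1/\min\mu)=O(m)$. By \cite[Chapter~12]{LPW}, each of the three chains
therefore satisfies
\begin{equation}\label{eq:convert}
\tfrac12\,\lambda(P)^{-1}\;\le\;\tau(P)\;\le\;Cm\,\lambda(P)^{-1}.
\end{equation}

We check that the terminals do not affect the comparison of the gaps, using the
representation from \cite{U1,U2}. Let $M^*$ be the isometric embedding of
$L_2(\mu)$ into $L_2(\nu)$, and let $T_e$ resample the edge $e$ given $\sigma$.
The edges are independent given $\sigma$, so the $T_e$ are commuting orthogonal
projections. With $T=\frac1m\sum_eT_e$ and $\mathcal T=\prod_eT_e$ we have
$\SB=MTM^*$ and $\SW=M\mathcal TM^*$, and both operators are positive semidefinite.
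In a joint eigenbasis of the $T_e$ one sees that
$I-T\le I-\mathcal T\le m(I-T)$. Hence
\begin{equation}\label{eq:gaps}
\lambda(\SB)\;\le\;\lambda(\SW)\;\le\;m\,\lambda(\SB).
\end{equation}
The off-diagonal entries of $\HB$ and $\SB$ agree up to constant factors, and so do
their gaps. Now \eqref{eq:convert} and \eqref{eq:gaps} prove
Proposition~\ref{prop:general}. Together with Theorems~\ref{th:fast}
and~\ref{th:slow} they also prove Corollary~\ref{coro}.

We will run the local chains in continuous time, with every edge updated at rate
one. The transition matrix is $H_t=\exp(\bar mt(P-I))$, where $\bar m=m$ for $\SB$
and $\bar m=2m$ for $\HB$. For Swendsen-Wang, times are integers and $H_t=\SW^t$.
Put $d(t)=\max_A\norm{H_t(A,\cdot)-\mu}$. The next lemma is standard.

\begin{lemma}\label{lemma:time}
Let $P$ be a local chain and $mt\ge16$. If $d(t)\ge1$, then $\tau(P)\ge mt/2$.
If $d(t)\le\frac1{10}$, then $\tau(P)\le Cmt$ with $C=C(p)$.
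\end{lemma}

\begin{proof}
We have $H_t=\mathbb E P^X$ with $X$ Poisson of mean $s=\bar mt$. If
$\tau(P)\le s/2$, then Chebyshev's inequality gives $d(t)\le1/e+8/s<1$.

The holding probabilities of $P$ are at least $\min\{p,1-p\}$. So $P^j$ is a binomial
mixture of powers of a stochastic matrix, and corresponding rows of $P^j$ and
$P^{j+1}$ differ by $O(j^{-1/2})$. The rows of $P^{k+\lfloor s\rfloor}$ and $P^kH_t$
therefore differ by $O(\sqrt{s/k})$. Take for $k$ a large multiple of $s$.
\end{proof}

Let $r=w/(w+q)$. A local update leaves the edge open with probability $p$, $p/q$ or
$r$, unless this would connect two terminals, in which case opening is
\emph{forbidden}. All three numbers lie in $[p/q,p]$. We generate each update from
an independent uniform variable. Regardless of the configuration, an update is
then a \emph{forced closing} with probability $1-p$. With probability $p/q$ it is a
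\emph{forced opening}, which succeeds unless it is forbidden.

\section{Building blocks}\label{sec:blocks}

Our graphs have a \emph{core}, which consists of the terminals and a set $S$ of $n$
\emph{sites}. The edges are partitioned into subgraphs, called \emph{blocks}, that
pairwise share only core vertices. Throughout, $\asymp$ denotes equality up to
factors that depend only on $p$ and $q$.

A \emph{labeling} is a vector $z\in\{0,1,*\}^S$ with at most one star. The terminal
$o_i$ always has the label $i$. Let $\Omega_z$ be the set of configurations in which
every site with label $i$ is connected to $o_i$, and the site with the star, if
there is one, is connected to no other core vertex. For a block $B$ put
\[
Z_B(z)\;=\;\sum_{A}w^{|A|}q^{c_0(A)}.
\]
The sum runs over the edge sets $A$ of $B$ that connect no two core vertices with
different labels, and $c_0(A)$ counts the components of $B$ under $A$ that contain
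no core vertex. Normalizing the summands gives a probability measure for each
block. Let $\mu_z$ be the product of these measures, and let
$\rho_z=\mu(\cdot\mid\Omega_z)$. Counting components gives
\begin{equation}\label{eq:factor}
\rho_z=\mu_z(\cdot\mid\Omega_z),\qquad
\mu(\Omega_z)\;\propto\;q^{\ind(*\in z)}\,\mu_z(\Omega_z)\prod_BZ_B(z).
\end{equation}

\subsection{Paths and circuits}

The simplest block is a path of length $\ell\ge2$ between two core vertices. We call
it \emph{open} if all its edges are open. If its ends have different labels, then
$Z_B=((q+w)^\ell-w^\ell)/q$, and under $\mu_z$ its edges are independent
Bernoulli$(r)$ variables conditioned on the path not being open. If the labels
agree, then $Z_B$ is larger by $w^\ell$, that is, by the factor $e^{J_\ell}$, where
\begin{equation}\label{eq:J}
J_\ell=\log\Bigl(1+\frac{q\,r^\ell}{1-r^\ell}\Bigr)\;\asymp\;r^\ell .
\end{equation}
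In this case the path is open with probability $1-e^{-J_\ell}$. Put
$\theta=e^{J_2}=1+w^2/(2w+q)$.

The second kind of block evaluates a circuit. Our circuits have the input bits
$\ind(z_v=1)$ and $\ind(z_v\ne0)$, and consist of NOT gates and binary AND gates.
The size of a circuit is the number of its inputs and gates. It \emph{computes} an
integer function if each binary digit of the function is the value of one of them.

\begin{lemma}\label{lemma:gadget}
Let $S'\subseteq S$ be nonempty, and let $U:\{0,1,*\}^{S'}\to\{0,\dots,D\}$ be computed
by a circuit of size $s$. There is a simple block $B$ with $|B|=O(s(D+s))$ edges
whose set of sites is $S'$, and there are numbers $Z_0>0$ and $h\ge0$ with
$D,h\le|B|$, such that every labeling $z$ satisfies
\[
1\;\le\;\frac{Z_B(z)}{Z_0\,\theta^{\,U(z|_{S'})-h\,\ind(*\in z|_{S'})}}\;\le\;2 .
\]
\end{lemma}

We call this block the \emph{gadget} for $U$.

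\begin{proof}
We first build a graph with integer edge weights on $S'$, the terminals and $O(s)$
auxiliary vertices. Core vertices are colored by their labels. The \emph{score} of
a coloring is the total weight of its monochromatic edges. Each auxiliary vertex
has a \emph{type}, which is a two-element subset of $\{0,1,2\}$. For the moment it
may use only these two colors. Vertices of type $\{0,1\}$ represent bits.

Let $\{i,j,k\}=\{0,1,2\}$. A \emph{link} from a vertex $u$ of type $\{i,j\}$ to a new
vertex $u'$ of type $\{i,k\}$ consists of the edge $uu'$ of weight $2$ and the edges
$uo_j$ and $u'o_k$ of weight $1$. It scores $2$ on the color pairs $(i,i)$ and $(j,k)$,
and $1$ on the other two. We use three kinds of pieces.

\emph{Negation.} Three links through the types
$\{0,1\}\to\{0,2\}\to\{1,2\}\to\{0,1\}$ map $0$ to $1$ and $1$ to $0$.

\emph{Input.} Treat a site $v$ as a vertex of type $\{0,1\}$. Two links through
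$\{0,1\}\to\{1,2\}\to\{0,1\}$ produce the bit $\ind(z_v=1)$, and two links through
$\{0,1\}\to\{0,2\}\to\{0,1\}$ produce $\ind(z_v\neq0)$. Indeed, if $z_v=*$, then the
first link of either chain scores $1$ when its new vertex has color $2$, and scores
$0$ otherwise.

\emph{Conjunction.} Given bits $\xi,\xi'$, form the negation $\bar\xi'$ of $\xi'$ with
all weights doubled, and take a new bit $\omega$. Add the edges $\xi\bar\xi'$,
$\xi o_1$, $\xi'o_1$ with weight $1$ and the edges $\omega\xi$, $\omega\xi'$,
$\omega o_0$ with weight $2$. If the negation is correct, these six edges score
\[
6-2\bigl(\xi\xi'-2\omega(\xi+\xi')+3\omega\bigr),
\]
which is $6$ for $\omega=\xi\xi'$ and at most $4$ otherwise. An incorrect negation
loses at least $2$ and gains at most $1$.

Each piece attains its maximal score exactly when it works correctly. The maximum
does not depend on the arguments of the piece, except that a star costs $2$ in
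total. So the correct evaluation of the circuit is the unique best coloring.

Now multiply all weights by an integer $W>2D$. Join the vertex that holds the
$j$-th binary digit of $U$ to $o_1$ with weight $2^j$; these weights sum to at most
$2D$. Finally, join every auxiliary vertex to both terminals of its type, with a
weight that exceeds its present weighted degree by $W$. We may then allow all
colors in $[q]\cup\{*\}$, since giving a vertex a color of its type in place of any
other color gains at least $W$. The best coloring has the score
$\text{const}+U-2W\ind(*\in z|_{S'})$, and all others are worse by at least $W-2D$.

To obtain $B$, replace each edge of weight $j$ by $j$ paths of length two. Expand
$q^{c_0(A)}$ as a sum over colorings of the components without core vertices, give
the other components their labels, and fix the colors of the auxiliary vertices.
A path then contributes $w^2+2w+q$ if its ends agree and $2w+q$ otherwise. Hence a
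coloring contributes a constant times $\theta^{\rm score}$. This is exact if no
auxiliary vertex has the color $*$. Otherwise it is an upper bound, because such a
vertex must in addition be connected to the site with the star. There are
$(q+1)^{O(s)}$ colorings, so $W=2D+O(s)$ makes the best one outweigh all others
together. The claim holds with $h=2W$.
\end{proof}

\subsection{The graph}\label{subsec:graph}

The construction starts from an integer $\ell\ge2$, lengths $\ell_v\in\{2,\ell\}$ for
$v\in S$, and a sum $U=\sum_iU_i$ of functions as in Lemma~\ref{lemma:gadget}, such
that each site occurs in at most four summands. Let $L\ge\log n$ be an upper bound
for the total number of edges of the gadgets that contain any one site. Put
\[
F=\Lambda L,
\]
where $\Lambda$ is a sufficiently large constant, depending on $p,q,\ell$. We let
$L\to\infty$. Until the end of Section~\ref{sec:sim}, the constants $c>0$ and those in
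$O(\cdot)$ may depend on $p,q,\ell$, but not on $\Lambda$. In particular, a factor
$e^{O(L)}$ is absorbed by a factor $e^{-cF}$.

The graph contains the gadget for each $U_i$. Let $h_v\le L$ be the sum of the numbers
$h$ over the gadgets that contain $v$. We join each site $v$ to $o_0$ by a
\emph{bundle} of
\[
k_v=\bigl\lceil (F-h_vJ_2)/J_{\ell_v}\bigr\rceil\;\asymp\;F\,r^{-\ell_v}
\]
paths of length $\ell_v$, and to $o_1$ by an identical bundle. These are the
\emph{anchor paths} of $v$, and each of them is a block. The graph is simple, and
\begin{equation}\label{eq:size}
c\,nF\;\le\; m\;=\;O(nF)\;=\;e^{O(L)}.
\end{equation}

Under $\mu_z$, an unstarred site has at most one open anchor path with probability
at most $e^{-F+O(L)}$. In particular,
\begin{equation}\label{eq:close}
\norm{\mu_z-\rho_z}\le e^{-F+O(L)}.
\end{equation}
For $x\in\{0,1\}^S$, let $x^v$ be $x$ with the bit at $v$ flipped, and let $x^{*v}$ be
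$x$ with that bit replaced by a star. Define
\[
R(x,v)=\theta^{\,U(x^{*v})-U(x)} .
\]
Then $|\log R(x,v)|=O(L)$. By \eqref{eq:factor}, Lemma~\ref{lemma:gadget} and the
choice of $k_v$,
\begin{equation}\label{eq:ratio}
\frac{\mu(\Omega_{x^{*v}})}{\mu(\Omega_x)}\;\asymp\;e^{-F}R(x,v).
\end{equation}

\section{Reduction to a chain on the cube}\label{sec:sim}

We now show that each of the three dynamics on this graph behaves like a chain on
$\{0,1\}^S$ that flips one bit at a time. For a small constant $\delta=\delta(p,q,\ell)>0$,
which is fixed in Lemma~\ref{lemma:anchor}, put
\[
t_0=2\lceil e^{\delta F}\rceil,\qquad t_1=2\lceil e^{\delta F/2}\rceil,\qquad
\eps=t_0e^{-F}.
\]
The difference between the dynamics is expressed by the factor
\[
\Gamma_v=\begin{cases}1&\text{for Swendsen-Wang},\\
\ell_vF&\text{for the local chains}.\end{cases}
\]

\begin{theorem}\label{th:sim}
There is a constant $C_0$, depending only on $p$ and $q$, with the following
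property. For each of the three dynamics on the graph of
Section~\ref{subsec:graph}, and for $L$ large, there is a stochastic matrix $K$ on
$\{0,1\}^S$ that changes at most one bit per step and satisfies
\[
C_0^{-1}\;\le\;\frac{K(x,x^v)}{\eps\,\Gamma_v\,R(x,v)}\;\le\;C_0 .
\]
Uniformly in $x$ and in $j\le e^{3L}/\eps$,
\[
\Bigl\Vert\rho_xH_{jt_0}-\sum_yK^j(x,y)\,\rho_y\Bigr\Vert=o(1).
\]
Moreover, uniformly in $A$, the law $H_{t_0}(A,\cdot)$ is within $o(1)$ of a mixture of
the measures $\rho_x$, $x\in\{0,1\}^S$.
\end{theorem}

It is essential for the application that $C_0$ does not depend on $\ell$.

\subsection{Technical lemmas}

For $x\in\{0,1\}^S$, the \emph{frozen chain} is the dynamics under consideration with
every site $v$ pinned to the color $x_v$. Its blocks evolve independently, and its
stationary law is $\mu_x$. If every site $v$ has two open anchor paths to $o_{x_v}$,
then the true and the frozen chain have the same transition probabilities.

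A \emph{tied path} is a single anchor path that evolves with both ends pinned to the
same color. Put $\eta=1$ for Swendsen-Wang and $\eta=1/(5\ell)$ for the local chains.
There is $c_1>0$ such that, from every initial state, a tied path is open at any
given time $t\ge\eta$ with probability at least $2c_1$. For Swendsen-Wang this
probability is at least $(p/q)^\ell$. For a local chain it suffices that each edge
is updated exactly once during $[t-\eta,t]$, by a forced opening.

A site $v$ is \emph{anchored} if one of its anchor paths is open, and \emph{firm} if at
least $c_1k_v$ of them are open. Under $\mu_z$, the unstarred sites are firm
independently, each with probability at least $1-e^{-cF}$.

\begin{lemma}\label{lemma:anchor}
If $\delta$ is small enough, the following holds for every site $v$ and every initial
configuration.
\begin{enumerate}
\item[(a)] If $v$ is firm, then with probability at least $1-e^{-cF}$ two of its anchor
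paths are open at every time in $[0,t_0]$.
\item[(b)] If $v$ is anchored, then with probability at least $\frac45$ it stays
anchored until time $\eta$ and is firm at that time.
\item[(c)] With probability at least $1-e^{-F}$, the site is firm at some time before
$t_1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Couple the bundle that anchors $v$ with $k_v$ independent tied paths. The two
systems agree as long as two of the tied paths are open. Each initially open tied
path is open throughout $[0,1]$ with probability at least $c$. For $j\ge1$, each tied
path is open throughout $[j,j+1]$ with probability at least $c$. So in any given unit
interval two paths remain open, except with probability $e^{-cF}$. Take a union bound
over the $t_0$ intervals, with $\delta$ small.

(b) For Swendsen-Wang, the ends of the bundle receive the same color, so its paths
make one step as independent tied paths. For a local chain, a fixed open path
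receives no update during $[0,\eta]$ with probability at least $e^{-1/5}>\frac45$, and
meanwhile the other paths of the bundle evolve as independent tied paths. In both
cases the claim follows from Chernoff's bound.

(c) By (b) and repetition, it suffices to show that from any state $v$ is anchored at
some time in $[0,2]$ with probability at least $e^{-O(L)}$. At most $L$ gadget edges
are incident to $v$.

Swendsen-Wang closes all of them in one step with probability at least $(1-p)^L$.
Then either $v$ is anchored or its component contains no terminal. In the second
case it receives the color $0$ with probability $1/q$, and is then anchored after the
next step with probability $1-o(1)$.

For a local chain, consider the following event on the updates during $[0,1]$. Each
gadget edge at $v$ is updated exactly once, by a forced closing before time
$\frac12$. Each edge of one fixed anchor path is updated exactly once, by a forced
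opening after time $\frac12$. This has probability $e^{-O(L)}$. If no opening is
forbidden, then $v$ is anchored at time $1$. If one is forbidden, then $v$ is connected
to a terminal at that moment, necessarily through one of its anchor paths.
\end{proof}

\begin{lemma}\label{lemma:settle}
From every initial state, the frozen chain is within $e^{-F}$ of $\mu_x$ at all times
$t\ge t_1/2$. For every $A$ and $t\in[t_1,t_0]$, the law $H_t(A,\cdot)$ is within
$e^{-cF}$ of a mixture of the measures $\rho_x$, $x\in\{0,1\}^S$.
\end{lemma}

\begin{proof}
A block has at most $L$ edges. So, whatever its state, it is empty one time unit
later with probability at least $e^{-O(L)}$. The distance of the frozen chain from
$\mu_x$ is therefore at most $2m\exp(-\lfloor t\rfloor e^{-O(L)})$, which proves the
first claim.

By Lemma~\ref{lemma:anchor}(a) and (c), with probability $1-e^{-cF}$ every site has
two open anchor paths throughout $[t_1/2,t_0]$. On this event the true chain
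coincides, from time $t_1/2$ on, with the frozen chain for the labeling that it has
at time $t_1/2$. The first claim and \eqref{eq:close} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sim}}

The last assertion is contained in Lemma~\ref{lemma:settle}. Call a quantity
\emph{negligible} if it is at most $\eps e^{-cF}$. The error in \eqref{eq:close} is
negligible, so we may exchange $\mu_x$ and $\rho_x$. Define
\[
\widetilde K(x,y)=(\rho_xH_{t_0})(\Omega_y),\qquad x,y\in\{0,1\}^S .
\]

\medskip\noindent
\emph{Step 1. The measure $\rho_xH_{t_0}$ equals $\sum_y\widetilde K(x,y)\rho_y$ up to a
negligible error.}

Let $\mathcal B$ be the set of configurations in which some site has at most one open
anchor path. Start the true chain $(A_t)$ and the frozen chain in the same sample of
$\mu_x$. They can be run together up to the hitting time $\zeta$ of $\mathcal B$. The
frozen chain is stationary, so it visits $\mathcal B$ during a given interval of
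length $t$ with probability at most
\begin{equation}\label{eq:visit}
(1+mt)\,\mu_x(\mathcal B)\;\le\;(1+t)\,e^{-F+O(L)}.
\end{equation}
Hence $\mathbb P(\zeta\le t_0)\le\eps e^{O(L)}$, and
$\mathbb P(t_0-t_1<\zeta\le t_0)$ is negligible. If $H'_t$ denotes the transition
matrix of the frozen chain, then
\[
\mu_xH_{t_0}=\mu_x+\mathbb E\Bigl[\ind(\zeta\le t_0)
\bigl(H_{t_0-\zeta}(A_\zeta,\cdot)-H'_{t_0-\zeta}(A_\zeta,\cdot)\bigr)\Bigr].
\]
Apply Lemma~\ref{lemma:settle} on the event $\zeta\le t_0-t_1$. It shows that
$\rho_xH_{t_0}$ differs negligibly from a linear combination of the $\rho_y$. Since the
sets $\Omega_y$ are disjoint, replacing the coefficients by $\widetilde K(x,y)$ at most
doubles the error.

\medskip\noindent
\emph{Step 2. Upper bounds.}

Let $\mathcal B'$ be the set of configurations in which some site has at most one open
anchor path and some other site is not firm. By independence,
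$\mu_x(\mathcal B')\le e^{-F-cF}$. As in \eqref{eq:visit}, the probability that
$\zeta\le t_0$ and $A_\zeta\in\mathcal B'$ is negligible. If $A_\zeta\notin\mathcal B'$, we
apply Lemma~\ref{lemma:anchor}(a) at time $\zeta$ to the $n-1$ firm sites. Thus, outside
an event of negligible probability, all sites but one are anchored throughout
$[0,t_0]$.

In none of the three chains can a vertex pass from the component of one terminal to
that of another in a single transition. So the sum of $\widetilde K(x,y)$ over all $y$
that differ from $x$ in two or more bits is negligible. Now fix $v$, and put $y=x^v$ and
$z=x^{*v}$. For the same reason, outside the negligible event a passage from $\Omega_x$
to $\Omega_y$ must enter $\Omega_z$. Let $f$ be the expected number of entrances into
$\Omega_z$ per unit time for the chain started in $\mu$. Since
$\rho_x\le\mu/\mu(\Omega_x)$,
\begin{equation}\label{eq:upper}
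\widetilde K(x,y)\;\le\;t_0\,f/\mu(\Omega_x)+\eps e^{-cF}.
\end{equation}

For Swendsen-Wang, $f\le\mu(\Omega_z)$. For a local chain we count the exits from
$\Omega_z$ instead of the entrances. Fix one of the two bundles of $v$, and let $X$ be
the number of its paths that have exactly one closed edge. Each of these is completed
at rate $\bar p$, where $\bar p=p/q$ for $\SB$ and $\bar p=r$ for $\HB$. Under $\mu_z$ the
variable $X$ is binomial, and
\begin{equation}\label{eq:gamma}
\gamma\;:=\;\bar p\,\mathbb E_{\mu_z}X
\;=\;\bar p\,k_v\,\frac{\ell_v\,r^{\ell_v-1}(1-r)}{1-r^{\ell_v}}\;\asymp\;\ell_vF .
\end{equation}
So exits through each of the two bundles occur at rate $(1+o(1))\gamma\mu(\Omega_z)$.
Every other exit either updates an edge of a gadget that contains $v$, or disconnects
another site from its terminal. The latter requires that this site has at most one
open anchor path. The other exits therefore have total rate at most
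$(L+1)\mu(\Omega_z)$, which is less than $\gamma\mu(\Omega_z)/100$ if $\Lambda$ is large.
Hence $f\le3\gamma\mu(\Omega_z)$.

\medskip\noindent
\emph{Step 3. Lower bounds.}

Run the chain in its stationary law $\mu$, with time indexed by the whole line. Call an
entrance into $\Omega_z$ at time $t$ \emph{good} if the chain is in $\Omega_x$ during
$[t-t_0,t)$, then stays in $\Omega_z$ for less than $t_0/2$, and afterwards is in
$\Omega_y$ until time $t+t_0$. The interval $(0,t_0/2]$ contains at most one good entrance.
If it contains one, then $A_0\in\Omega_x$ and $A_{t_0}\in\Omega_y$. Writing $f'$ for the
expected number of good entrances per unit time, we obtain
\begin{equation}\label{eq:lower}
\widetilde K(x,y)\;\ge\;t_0\,f'/(2\mu(\Omega_x)).
\end{equation}

For Swendsen-Wang, condition on $A_t\in\Omega_z$. Given $A_t$, the future and the
reversed past are independent copies of the chain. With probability $1-o(1)$ all sites
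other than $v$ are firm and remain anchored for time $t_0$ in both directions. With
probability $q^{-2}$, the site $v$ receives the color $y_v$ in the forward step and
$x_v$ in the backward step. In each direction it is then anchored with probability
$1-o(1)$, and Lemma~\ref{lemma:anchor}(a) and (b) apply. Hence
$f'\ge\mu(\Omega_z)/(2q^2)$.

For a local chain, consider the entrances that close an edge of an anchor path from $v$
to $o_{x_v}$. By reversibility they occur at rate $(1+o(1))\gamma\mu(\Omega_z)$, and the
state just after a typical such entrance has the law $\rho_z$ weighted by $X$. This law
is within $o(1)$ of $\rho_z$, by \eqref{eq:close} and because $X$ is concentrated around
its mean.

Exchanging the two bundles of $v$ preserves $\rho_z$ and the dynamics up to the exit
from $\Omega_z$. So the sojourn is, up to $o(1)$, equally likely to end through either
bundle. By Step~2, it ends in another way with probability at most $\frac1{100}+o(1)$.
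It therefore ends by anchoring $v$ to $o_{y_v}$ with probability at least $0.49$. By
Lemma~\ref{lemma:anchor}(c), it is shorter than $t_0/2$ with probability $1-o(1)$.

After the sojourn, $v$ stays anchored for time $t_0$ with probability at least
$\frac45-o(1)$, by Lemma~\ref{lemma:anchor}(a) and (b). The same holds for the reversed
past of the entrance, which is a conditionally independent copy of the chain started
with $v$ anchored to $o_{x_v}$. The other sites remain anchored with probability
$1-o(1)$, as before. Hence $f'\ge\gamma\mu(\Omega_z)/4$.

\medskip
Put $K(x,x^v)=\widetilde K(x,x^v)$, set the other off-diagonal entries to zero, and
choose the diagonal so that $K$ is stochastic. The bounds on $K(x,x^v)$ follow from
\eqref{eq:ratio} and \eqref{eq:upper}--\eqref{eq:lower}. The additive error in
\eqref{eq:upper} is absorbed because $R(x,v)\ge e^{-O(L)}$. By Steps~1 and~2,
$\Vert\rho_xH_{t_0}-\sum_yK(x,y)\rho_y\Vert$ is negligible. After $j\le e^{3L}/\eps$
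iterations the accumulated error is at most $e^{3L-cF}=o(1)$. \qed

\section{Proof of Theorems~\ref{th:fast} and~\ref{th:slow}}\label{sec:proof}

\subsection{A race between two counters}

Let $N=2^k-1$, and let $\kappa>0$ be a constant. The race has a \emph{leader} $a$ and a
\emph{chaser} $b$, both in $\{0,\dots,N\}$. Its \emph{moves} and their \emph{nominal
rates} are
\[
\begin{array}{lll}
a\to a+1&\text{at rate }1/N&\text{if }a=b<N,\\
a\to a+1&\text{at rate }1&\text{if }a\ne b\text{ and }a<N,\\
b\to b+1&\text{at rate }\kappa&\text{if }b<a.
\end{array}
\]
We encode it on a cube in two ways.

In the \emph{binary race}, each counter is stored in $k$ bits by the reflected Gray code,
so that every move flips one bit. Here $n=2k$, and we put $\Phi=a+b$.

In the \emph{unary race}, the leader has bits $\alpha_1,\dots,\alpha_N$ and the chaser has
bits $\beta_1,\dots,\beta_N$. Put $\alpha_0=\beta_0=1$. All moves turn a $0$ into a $1$:
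\[
\begin{array}{lll}
\alpha_i&\text{at rate }1/N&\text{if }\beta_i=0\text{ and }(\alpha_{i-1},\beta_{i-1})=(1,1),\\
\alpha_i&\text{at rate }1&\text{if }\beta_i=1\text{ or }(\alpha_{i-1},\beta_{i-1})=(1,0),\\
\beta_i&\text{at rate }\kappa&\text{if }\alpha_i=\beta_{i-1}=1.
\end{array}
\]
Here $n=2N$, and $\Phi$ is the number of ones. If we start with zeros only, then the ones
form two initial segments, whose lengths follow the rules for $a$ and $b$.

In both encodings every move increases $\Phi$ by one. The unique states with $\Phi=0$
and $\Phi=2N$ are called the \emph{start} and the \emph{finish}.

\begin{lemma}\label{lemma:race}
Fix $C_1\ge1$ and $\chi>0$, and let $N\to\infty$ and $\eps'\to0$. Consider a chain on the
cube of either race that changes at most one bit per step. Suppose that, up to a factor
between $C_1^{-1}$ and $C_1$ that may depend on the state, each move of the leader has
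probability $\eps'$ times its nominal rate, and each move of the chaser has probability
$\eps'\chi$. Suppose that every other flip has probability $O(\eps'N^{-5})$.
\begin{enumerate}
\item[(a)] If $\chi\le1/(2C_1^2)$, then there is $C$ such that, from every state, the
chain is at the finish after $\lceil CN\log N/\eps'\rceil$ steps with probability $1-o(1)$.
\item[(b)] If $\chi\ge2C_1^2$, then there is $c>0$ such that, from the start, the chain is
at the finish after $\lfloor cN^2/\eps'\rfloor$ steps with probability $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure time in units of $1/\eps'$ steps. With probability $1-o(1)$, no flip other than
a move occurs within time $O(N^2)$, so we may suppress these flips.

(a) Consider the counters first. While $b<a<N$, a move belongs to the leader with
conditional probability at least $\frac23$, so $2^{-(a-b)}$ is a supermartingale. After
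leaving the diagonal $a=b$, the pair thus returns to it before $a=N$ with probability at
most $\frac12$. The expected number of waits on the diagonal is at most two, and each has
mean $O(N)$. There are at most $2N$ other moves, each with mean waiting time $O(1)$. So
the expected time to the finish is $O(N)$ from every state. This settles the binary race.

In the unary race, a pair $(\alpha_i,\beta_i)=(0,1)$ is never created, and with probability
$1-o(1)$ all such pairs disappear within time $O(\log N)$. Suppose that none is left, and
fix $i$ with $\alpha_i=0$. Let $a<i$ be maximal with $\alpha_a=1$, and let $b\le a$ be
maximal with $\beta_b=1$. Until $\alpha_i$ flips, the pair $(a,b)$ follows the rules for the
counters. So $\alpha_i$ flips within expected time $O(N)$, uniformly in the state. By
Markov's inequality, repetition and a union bound over $i$, all $\alpha_i$ equal $1$ after
time $O(N\log N)$ with probability $1-o(1)$. From then on the first zero among the
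$\beta_i$ can always move, and the finish is reached in expected time $O(N)$.

(b) From the start, both encodings follow the rules for the counters, with $b\le a$. Let
$Y$ be the number of moves, among the first $N$, that leave the diagonal. Every other move
changes $a-b$ by at most $-\frac13$ in conditional expectation. By Azuma's inequality, with
probability $1-o(1)$ we have after $N$ moves
\[
0\;\le\;a-b\;\le\;Y-\tfrac13(N-Y)+o(N),
\]
and hence $Y\ge N/5$. Each wait on the diagonal lasts at least $N/(2C_1)$ with conditional
probability at least $\frac12$. So, with probability $1-o(1)$, the first $N$ moves take more
than time $cN^2$.
\end{proof}

\subsection{Application to the dynamics}

We first choose the function $U$. Let $g=O(\log N)$ be the least power of two with
$\theta^g\ge N^5$. For $x\in\{0,1\}^S$ put $U(x)=g\,\Phi(x)$ and
\[
U(x^{*v})=g\min\{\Phi(x),\Phi(x^v)\}+\lfloor\log_\theta u\rfloor .
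\]
Here $u$ is the nominal rate of the move between $x$ and $x^v$ if there is one, in either
direction, and $u=N^{-5}$ otherwise. Then $R(x,v)$ is within a factor $\theta$ of the
nominal rate for every move, and $R(x,v)=O(N^{-5})$ for every other flip. Adding constants
to the summands of $U$, to make them nonnegative, does not change $R$.

In the unary race, $U(z)$ is the sum over $v$ of
$g\,\ind(z_v=1)+\lfloor\log_\theta u\rfloor\,\ind(z_v=*)$. Each summand depends on at most
four sites, and each site occurs in at most four summands. A summand has size $O(\log N)$
and, since it has boundedly many inputs, a circuit of size $O(1)$. By
Lemma~\ref{lemma:gadget} and \eqref{eq:size} we can take
\begin{equation}\label{eq:unary}
L=\Theta(\log N),\qquad m=\Theta(N\log N),\qquad m/F=\Theta(N).
\end{equation}

In the binary race we use a single gadget. The two input vectors of the circuit are the two
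ways of filling in the star. Decoding the Gray code, adding, comparing and multiplying by the
power of two $g$ all need $O(\log N)$ gates, and $|U|=O(N\log N)$. So we can take
\begin{equation}\label{eq:binary}
L=\Theta(N\log^2N),\qquad m=\Theta(N\log^3N),\qquad m/F=\Theta(\log N).
\end{equation}
In both cases we arrange that $L\ge\log N$, so that Theorem~\ref{th:sim} covers all times
that occur in Lemma~\ref{lemma:race}.

Give all bits of the leader one path length and all bits of the chaser another, and let
$\Gamma_{\rm lead}$ and $\Gamma_{\rm chase}$ be the corresponding factors. The matrix $K$ of
Theorem~\ref{th:sim} satisfies the assumptions of Lemma~\ref{lemma:race} with
\[
C_1=\theta C_0,\qquad \eps'=\eps\,\Gamma_{\rm lead},\qquad
\chi=\kappa\,\Gamma_{\rm chase}/\Gamma_{\rm lead}.
\]
As $C_1$ depends only on $p$ and $q$, we may set $\chi_0=\lceil2C_1^2\rceil$ and
$\ell=2\chi_0^2$, and fix $\Lambda$ afterwards. The remaining choices are the following.

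\begin{center}
\begin{tabular}{l|c|c|c|c|c|c}
 &race&$\ell_{\rm lead}$&$\ell_{\rm chase}$&$\kappa$&$\chi$ for $\SW$&$\chi$ for local chains\\ \hline
Theorem~\ref{th:fast}&unary&$2$&$\ell$&$1/\chi_0$&$1/\chi_0$&$\chi_0$\\
Theorem~\ref{th:slow}&binary&$\ell$&$2$&$\chi_0$&$\chi_0$&$1/\chi_0$
\end{tabular}
\end{center}

All constants now depend on $p$ and $q$ only. Let $x_{\rm fin}$ be the finish, and note that
$1/\eps'$ steps of $K$ correspond to the time $e^F/\Gamma_{\rm lead}$.

Consider a dynamics with $\chi=1/\chi_0$. By Theorem~\ref{th:sim} and
Lemma~\ref{lemma:race}(a), all rows of $H_t$ are within $o(1)$ of $\rho_{x_{\rm fin}}$ at some
time $t=O(e^FN\log N/\Gamma_{\rm lead})$. Averaging the rows with respect to $\mu$ shows that
$\mu$ is within $o(1)$ of $\rho_{x_{\rm fin}}$ as well. Thus
\begin{equation}\label{eq:quick}
d(t)=o(1)\qquad\text{for some }t=O\bigl(e^FN\log N/\Gamma_{\rm lead}\bigr).
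\end{equation}
Each line of the table contains such a dynamics, so $\mu(\Omega_{x_{\rm fin}})=1-o(1)$ on
both graphs.

Now consider a dynamics with $\chi=\chi_0$, with initial law $\rho_x$ for $x$ the start. By
Theorem~\ref{th:sim} and Lemma~\ref{lemma:race}(b), it lies in $\Omega_{x_{\rm fin}}$ with
probability $o(1)$ at a time of order $e^FN^2/\Gamma_{\rm lead}$. Thus
\begin{equation}\label{eq:stuck}
d(t)=2-o(1)\qquad\text{for some }t\ge c\,e^FN^2/\Gamma_{\rm lead}.
\end{equation}

For the unary race, \eqref{eq:unary}, \eqref{eq:quick}, \eqref{eq:stuck} and
Lemma~\ref{lemma:time} give, for both local chains $P$,
\[
\tau(\SW)=O\bigl(e^FN\log N\bigr),\qquad
\tau(P)\;\ge\;c\,\frac mF\,e^FN^2\;\ge\;c'e^FN^3 .
\]
The ratio is at least of order $N^2/\log N$, which is of order $m^2/\log^3m$. Since
$F=O(\log N)$, the mixing time $\tau(\SW)$ is polynomial in $m$, and so is $\tau(P)$ by
Proposition~\ref{prop:general}. Every vertex other than a terminal has degree $O(F)$. This
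proves Theorem~\ref{th:fast}.

For the binary race, the same estimates and \eqref{eq:binary} give
\[
\tau(\SW)\;\ge\;c\,e^FN^2,\qquad
\tau(P)=O\Bigl(\frac mF\,e^FN\log N\Bigr)=O\bigl(e^FN\log^2N\bigr).
\]
The ratio is at least of order $N/\log^2N$, which is of order $m/\log^5m$. This proves
Theorem~\ref{th:slow}. \qed

\section{Conclusion}

For ferromagnetic Potts models with three pinned spins, at any fixed $q\ge3$ and
$p\in(0,1)$, the ratio $\tau(\SB)/\tau(\SW)$ lies between $c/m$ and $Cm^2$, and both ends are
attained up to powers of $\log m$. The representation of the two chains by commuting
projections is valid for our examples. So no argument that uses only this representation can
improve the mixing time bounds that follow from \cite{U1,U2} by a power of $m$.

The boundary condition is a real restriction of our results. The articles \cite{U1,U2} are
written for the model without pinned spins, and for that model we do not know whether the
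exponents in Proposition~\ref{prop:general} can be lowered. We also do not know this for
$q=2$. Our construction needs three colors to build a negation, and the race is not monotone,
since a faster chaser delays the finish. Without pinned spins the heat-bath dynamics is
monotone, and the censoring inequality of Peres and Winkler \cite{PW} suggests that an example
would need a different mechanism.

\end{document}
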